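# A Classification of the Distribution Classes Preserved by Wasserstein Barycenters in Distributed Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer Bayesian methods often combine subset posteriors through their Wasserstein barycenter. This step is tractable when the subset posteriors lie in a simple class that the barycenter preserves, such as the Gaussian laws. In every dimension $p\ge2$, we determine all closed classes that are preserved by changes of location and scatter and by barycenters of pairs. We assume no smoothness, densities or finite-dimensional parameterization. A class containing a law with a density must be a single elliptical family, the class of all centrally symmetric laws, or the whole Wasserstein space. The remaining classes are singular, and we list them too. Consequently, any one asymmetric density, such as a typical logistic regression posterior, generates arbitrarily good approximations to every law. We also show that the order two is essential: for barycenters of any other order $q\in(1,\infty)$, even the elliptical families of densities are lost.

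## 1 Introduction

Divide-and-conquer (D&C) Bayesian methods split a large data set, sample a modified posterior on each subset, and combine the results. The Wasserstein posterior (WASP) takes the combination to be the barycenter of the subset posteriors [1, 17]. Barycenters are NP-hard to compute in general [3], so it is valuable to have a class of distributions that contains the subset posteriors and that the barycenter does not leave. Shyamalkumar and Srivastava [16] use a location-scatter family, which reduces the combination to centering and scaling the draws. Their algorithm gives the WASP in normal linear regression and an approximation to it in logistic regression.

One would hope that a richer class could do for other generalized linear models (GLMs) what the multivariate $t$ family does for linear regression. Candidates include skewed families, finite mixtures, and nonparametric classes defined by log-concavity, tail bounds or closeness to a Gaussian. Even without a formula for the barycenter, a preserved class would tell us which properties the WASP inherits from the subsets. Because the coding of covariates is arbitrary, the class should also be invariant under changes of location and scatter.

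Earlier work examines one class at a time. Gaussian laws, and elliptical laws with a common generator, are preserved [1, 4, 8]. Closure is stated in [4, 5] for all location-scatter families with a density. Aldrigo [2] re-examines that statement and the role of radial symmetry of the generator. This is the closest work to ours, and we claim nothing new about a single location-scatter family. Chen and Zhang [7] give numerical examples of elliptical laws with different generators whose barycenter is not elliptical. Santambrogio and Wang [14] show that interpolation can destroy convexity of the support, and Zobel and Munk [19] study preservation of shape on the real line. A counterexample for one class leaves open whether a somewhat larger class is preserved.

We settle the question for all location-scatter invariant classes at once. Among closed classes containing a density, only the symmetric laws lie between one elliptical family and the whole space. Thus no shape restriction, parametric or nonparametric, can be repaired by a moderate enlargement. The proof uses only that one coordinate is combined by averaging quantiles, so it also applies to barycenters of other orders.

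The main step is to classify the closed subspaces of mean-zero functions in $L^2(0,1)$ that are stable under increasing rearrangement. Several tools are borrowed. The anisotropic limit in Lemma 1 comes from [6], and Lemma 3 adapts the classical fact that a strictly positive projection has a sublattice as its range [15]. The finite-dimensional subspaces parallel the foldings of Coxeter groups in [12], and we identify them using Ungar's theorem [18]. Our treatment of polygons follows the idea of the Birkhoff-type theorems in [11].

## 2 Classes of subset posterior distributions

### 2.1 First operation: Combination through a barycenter

Throughout, $p\ge2$. Let $\mathcal P_q$ be the set of laws on $\mathbb R^p$ with finite $q$th moment, and let $W_q$ be the Wasserstein distance of order $q$ for the Euclidean norm. Closures are taken in $W_2$. For a class $\mathcal C\subset\mathcal P_2$, we write $X\in\mathcal C$ if the law of $X$ belongs to $\mathcal C$.

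In [16], $n$ observations are split into $k$ subsets of sizes $m_1,\dots,m_k$. The $j$th subset posterior $\Pi_j$ is proportional to the prior times the subset likelihood raised to the power $n/m_j$. The WASP minimizes $\sum_jW_2^2(\cdot,\Pi_j)$. The minimizers are the laws of $k^{-1}\sum_jX^{(j)}$ under those couplings of $X^{(j)}\sim\Pi_j$ that maximize $\sum_{i<j}E\langle X^{(i)},X^{(j)}\rangle$ [1, 4].

We mostly need two subsets. For $q>1$, a *$W_q$-midpoint* of $\mu$ and $\nu$ is a minimizer of $W_q^q(\cdot,\mu)+W_q^q(\cdot,\nu)$. By gluing and strict convexity, the midpoints are the laws of $(X+Y)/2$ under $W_q$-optimal couplings. Two laws with densities have a unique $W_2$-midpoint, and it has a density [10].

Two real random variables are *comonotone* if they are distributed as their quantile functions evaluated at a common uniform variable. For $q>1$, this is the unique $W_q$-optimal coupling on the line [13, Theorem 2.9]. By Hoeffding's covariance identity, it is also the unique maximizer of the expected product when the marginals have finite moments of conjugate orders.

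### 2.2 Second operation: Centering and scaling

A *location-scatter map* is a map $x\mapsto Ax+b$ with $A$ symmetric positive definite. The algorithm in [16] applies two such maps to each draw. They also arise from linear recodings of the covariates in a GLM. The class *generated* by a set of laws with densities consists of all laws obtained from them by finitely many location-scatter maps and $W_2$-midpoints.

### 2.3 Four types of classes

For a random vector $Z\in\mathbb R^d$, let $\mathcal A(Z)$ be the set of laws of $BZ+b$ with $B\in\mathbb R^{p\times d}$ and $b\in\mathbb R^p$. A law is *symmetric* if $X-EX$ and $EX-X$ have the same distribution. It is *spherical* if it is invariant under all orthogonal maps. Consider the following classes.

1. **Type I:** the whole space $\mathcal P_2$.
2. **Type II:** for $\alpha\in[0,1]$, the class $\mathrm{Sym}_\alpha$ of symmetric laws with mass at least $\alpha$ at their mean.
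3. **Type III:** an *elliptical family* $\mathcal A(Z)$, where $Z$ is spherical in $\mathbb R^d$ with identity covariance and $1\le d\le p$.
4. **Type IV:** a class $\mathcal A(Z)$, where $Z$ is uniform on the vertices of a regular simplex, a regular cross-polytope or a regular polygon centered at the origin. If the figure is centrally symmetric, this law may be mixed with any mass $\alpha<1$ at the origin.

In Type IV, the simplex and cross-polytope can have any dimension $d\ge2$. The simplex gives the empirical measures of $d+1$ points. The cross-polytope gives the empirical measures of $d$ antithetic pairs.

## 3 Illustrative examples

Corollary 1 below says that a set of densities generates a dense subset of the smallest class in Section 2.3 that contains it. We first apply this to the two models treated analytically in [16]. A third example shows the underlying mechanism in a single barycenter.

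### 3.1 Normal linear regression

Use the prior $\pi(\beta,\sigma^2)\propto\sigma^{-2}$. Suppose that $n-p>2$ and that each subset has a full-rank design and a nonzero residual. Integrating out $\sigma^2$ gives
$$\pi_j(\beta)\propto\|y_{(j)}-X_{(j)}\beta\|^{-n}.$$
This is a $t$ density with $n-p$ degrees of freedom for every $m_j$. All the subset posteriors therefore lie in one class of Type III.

The agreement of the degrees of freedom is essential. Two $t$ laws with different degrees of freedom lie in no common elliptical family, so they generate a dense subset of all symmetric laws.

### 3.2 Logistic regression

Consider a subset whose covariates $x_i$ span $\mathbb R^p$, with $y_i$ successes in $s_i\ge1$ trials and a $N(\mu_\beta,\Lambda^{-1})$ prior. Up to a constant, the negative log subset posterior is
$$U(\beta)=\tfrac12\beta^\top\Lambda\beta-b^\top\beta+L(\beta),\qquad L(\beta)=\sum_ia_i\log\cosh(x_i^\top\beta/2),$$
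where $a_i=ns_i/m_j$ and $b=\Lambda\mu_\beta+(n/m_j)\sum_i(y_i-s_i/2)x_i$.

Suppose this posterior is symmetric about $c$. Since $L$ is even, $\nabla^2L(\beta+c)=\nabla^2L(\beta-c)$ for all $\beta$. Hence the function
$$t\mapsto c^\top\nabla^2L(tc)\,c=\tfrac14\sum_ia_i(x_i^\top c)^2\operatorname{sech}^2(tx_i^\top c/2)$$
is periodic. It tends to zero as $t\to\infty$, so it vanishes and $c=0$. Thus the posterior is symmetric exactly when $b=0$, that is, when its mode is zero.

Even then it is not elliptical. As $r\to\infty$,
$$U(r\theta)=\tfrac12r^2\theta^\top\Lambda\theta+\tfrac12r\sum_ia_i|x_i^\top\theta|+O(1).$$
If $U$ were constant on every dilate of an ellipsoid, the norm $\sum_ia_i|x_i^\top\theta|$ would be constant on that ellipsoid. But the unit ball of this norm is a polytope.

It follows that one logistic subset posterior with nonzero mode generates a dense subset of $\mathcal P_2$, however large the sample size. If the mode is zero, it generates a dense subset of $\mathrm{Sym}_0$.

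### 3.3 Nearly Gaussian subset posteriors

Fix $\varepsilon>0$ and any law $\nu$ on $\mathbb R^{p-1}$ with finite second moment. We construct $p$ log-concave densities, each within a factor $e^{\pm\varepsilon}$ of a Gaussian density, whose barycenter has a linear image within $W_2$-distance $\varepsilon$ of $\nu$.

Let $\xi$ be standard normal. Choose smooth compactly supported $h_2,\dots,h_p$ such that the law of $(h_2(\xi),\dots,h_p(\xi))$ is within $\varepsilon/2$ of $\nu$. Put $h_1=0$ and $g_j(\xi)=\xi+\delta h_j(\xi)$. For small $\delta$, each $g_j$ is increasing, and the log density of $g_j(\xi)$ differs from that of $\xi$ by $O(\delta)$ in $C^2$.

Let $w_1=e_1$ and $w_j=e_1+e_j$ for $j\ge2$. All products $w_i^\top w_j$ are positive, so the optimal coupling of the laws of $w_jg_j(\xi)$ is comonotone. Their unique barycenter is the law of $p^{-1}\sum_jw_jg_j(\xi)$. The $w_j$ are linearly independent, so a linear map of this vector returns the variables $\{g_j(\xi)-g_1(\xi)\}/\delta=h_j(\xi)$.

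Finally, add small independent Gaussian noise in $w_j^\perp$ to the $j$th law. This gives densities of the required form. As the noise vanishes, compactness of the couplings and uniqueness of the limit show that the barycenters converge to the one above.

## 4 Theoretical Properties

We consider the following assumptions on a nonempty class $\mathcal C\subset\mathcal P_2$.

1. The class is invariant under location-scatter maps.
2. Any two members have at least one $W_2$-midpoint in $\mathcal C$.
3. Any two members have a coupling $(X,Y)$ such that the first coordinates $X_1,Y_1$ are comonotone and the law of $(X+Y)/2$ is in the closure of $\mathcal C$.

Assumption 1 says that $\mathcal C$ contains the location-scatter family of each of its members. Assumption 2 is implied by closure under barycenters of any number of laws. For a closed class, it is geodesic convexity. Assumption 3 makes no reference to multivariate optimal transport. One parameter is combined by averaging quantiles, as in [9], and the others may be coupled in any way.

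**Theorem 1.** *Let $p\ge2$. If $\mathcal C$ satisfies Assumption 1 and either Assumption 2 or Assumption 3, then its closure is of Type I, II, III or IV. Conversely, every class of these types is closed and satisfies Assumptions 1–3.*

Posteriors of regression coefficients have densities, and in that case the list has three entries.

**Corollary 1.** *Let $\mathcal G\subset\mathcal P_2$ be a nonempty set of laws with densities. The closure of the class generated by $\mathcal G$ is*

* *the elliptical family containing $\mathcal G$, if there is one;*
* *$\mathrm{Sym}_0$, if there is no such family and all members of $\mathcal G$ are symmetric;*
* *$\mathcal P_2$, if some member of $\mathcal G$ is not symmetric.*

*Proof.* The only listed classes containing a density are $\mathcal P_2$, $\mathrm{Sym}_0$ and elliptical families with $d=p$. By Theorem 1, the closure is one of them. Midpoints of densities are unique, so the converse part of Theorem 1 places the closure inside every listed class that contains $\mathcal G$. ∎

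One might instead seek a numerical measure of shape, such as skewness, kurtosis or distance from normality, that the barycenter cannot make worse. The next result shows that every such invariant measure is essentially trivial.

**Corollary 2.** *Let $D$ be a lower semicontinuous functional, with values in $[-\infty,\infty]$, on the laws in $\mathcal P_2$ that have densities. Suppose that $D$ is invariant under location-scatter maps and that its value at the $W_2$-midpoint of $\mu$ and $\nu$ is always at most $\max\{D(\mu),D(\nu)\}$. Then $D$ is constant on the asymmetric laws and constant on the symmetric non-elliptical laws. If $D$ is continuous, it is constant.*

*Proof.* We have $D\le D(\nu)$ on the class generated by $\nu$, and hence on every density in its closure. Apply Corollary 1, and exchange the roles of two laws of the same kind. The last claim follows because asymmetric densities are dense. ∎

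Changing the order of the Wasserstein distance does not produce new classes of densities. It removes the elliptical ones.

**Theorem 2.** *Let $p\ge2$, $1<q<\infty$ and $q\ne2$. Suppose that $\mathcal C\subset\mathcal P_{\max(q,2)}$ satisfies Assumption 1, contains a law with a density, and contains a $W_q$-midpoint of any two members. Then its closure is $\mathrm{Sym}_0$ or $\mathcal P_2$.*

The proofs of both theorems are in the Supplementary Material.

## 5 Discussion

The exactness of the location-scatter algorithm in linear regression cannot be carried over to logistic regression by finding a better invariant class. The only closed one that contains a typical logistic posterior and is preserved by barycenters is the whole space. The phenomenon is multivariate: on the line, every closed convex cone of centered quantile functions gives a preserved class.

Our results do not contradict the asymptotic accuracy studied in [16], where the subset covariance matrices agree to first order. Unequal covariances are essential here. Let $D$ be the relative entropy with respect to the Gaussian with the same mean and covariance. Entropy is concave along Wasserstein geodesics [10], and the covariance of a midpoint is at most $(\Sigma_\mu+\Sigma_\nu)/2$. Therefore
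$$D(\text{midpoint})\le\frac{D(\mu)+D(\nu)}2+\frac12\log\frac{\det\{(\Sigma_\mu+\Sigma_\nu)/2\}}{(\det\Sigma_\mu\det\Sigma_\nu)^{1/2}}.$$
Corollary 2 shows that an inequality of this kind cannot hold without a correction term.

We have not bounded the number of operations needed to reach a given accuracy in Corollary 1. Also, for Type IV we claim closure only under barycenters of pairs.

---

# Supplementary Material

Let $H$ be the space of functions in $L^2(0,1)$ with integral zero. We regard them as random variables by evaluating at a uniform variable $u$. The nondecreasing rearrangement $h^*$ is the quantile function of $h$, and $\|h^*-k^*\|\le\|h-k\|$. Put $h^\sharp(u)=-h(1-u)$. We call $h$ *odd* if $h^\sharp=h$ and *even* if $h^\sharp=-h$. For $\alpha\in[0,1)$, let $V_\alpha$ be the space of odd functions that vanish on the central interval of length $\alpha$.

A closed subspace $V\subset H$ is *sortable* if $v^*\in V$ for every $v\in V$. We write $K$ for its cone of nondecreasing elements.

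## S1 Proof of Theorem 1

### The list is complete

By Lemma 1, we may assume that $\mathcal C$ is closed, satisfies Assumption 3, and is invariant under all affine maps with nonnegative determinant. By Lemma 2, the quantile functions of the variables $\ell^\top(X-EX)$, for $X\in\mathcal C$ and $\ell\in\mathbb R^p$, form the cone $K$ of a sortable space $V$. It suffices to identify the centered members of $\mathcal C$.

*Case $\dim V\le1$.* If $V=\{0\}$, then $\mathcal C=\mathrm{Sym}_1$. Otherwise $K$ consists of the nonnegative multiples of a function $Q$ of norm one. If $X\in\mathcal C$ has covariance $\Sigma$, then $\ell^\top X$ is distributed as $(\ell^\top\Sigma\ell)^{1/2}Q$.

Let $d$ be the largest rank of such a $\Sigma$. Write a member of this rank as $B_0Z$, where $Z\in\mathbb R^d$ has identity covariance. By the Cramér–Wold theorem, $Z$ is spherical and every member is distributed as $BZ$ with $BB^\top=\Sigma$. Conversely, every $BZ$ is an image of $B_0Z$ under a matrix with nonnegative determinant. When $d=p$, this may require changing the sign of one coordinate of $Z$, which preserves its law. Thus $\mathcal C$ is of Type III.

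*Case $2\le\dim V=d<\infty$.* Let $Z$, $\Gamma$ and $f_1,\dots,f_d$ be as in Lemma 5. The centered members of $\mathcal A(Z)$ are the laws of $(v_1,\dots,v_p)$ with $v_i\in V$.

To show that such a law is in the closed class $\mathcal C$, we may assume that $v_1$ is interior to $\gamma K$ for some $\gamma\in\Gamma$. Applying $\gamma^{-1}$ to all the $v_i$ preserves their joint law, so we may take $v_1=\sum_ic_if_i$ with all $c_i>0$. Each $f_i$ is then a function of $v_1$, and Lemma 2 applies.

Conversely, a centered $X\in\mathcal C$ has finite support because its coordinates do. Choose $\ell$ that separates the atoms, and realize $X$ as $X(u)$ with $\ell^\top X(u)$ nondecreasing. For every $\ell'$ near $\ell$, the function $\ell'^\top X(u)$ is also nondecreasing, so it lies in $K$. Hence all coordinates of $X(u)$ lie in $V$. Thus $\mathcal C=\mathcal A(Z)$ is of Type IV.

*Case $\dim V=\infty$.* By Lemma 4, $V=H$ or $V=V_\alpha$. A centered finitely supported law whose atoms have distinct first coordinates can be written as the law of $(v_1,\dots,v_p)$, where $v_1$ is nondecreasing and each $v_i$ is a function of $v_1$.

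If $V=H$, each $v_i$ is a linear combination of centered indicators of the sets $\{v_1>c\}$. These indicators belong to $K$, so the law is in $\mathcal C$ by Lemma 2. Such laws are dense among the centered laws, and therefore $\mathcal C=\mathcal P_2$.

If $V=V_\alpha$ and the law belongs to $\mathrm{Sym}_\alpha$, use instead the functions $\operatorname{sign}(v_1)1\{|v_1|>c\}\in K$ with $c\ge0$. This gives $\mathrm{Sym}_\alpha\subset\mathcal C$. Conversely, every projection of a centered $X\in\mathcal C$ is symmetric with mass at least $\alpha$ at zero. Hence $X$ is symmetric. By Fubini's theorem, $\Pr(X=0)=\Pr(\ell^\top X=0)\ge\alpha$ for almost every $\ell$. Thus $\mathcal C=\mathrm{Sym}_\alpha$.

### Every listed class occurs

Assumption 1 is immediate. The class $\mathrm{Sym}_\alpha$ is closed by the portmanteau theorem. The class $\mathcal A(Z)$ is closed because $Z$ has nonsingular covariance, so $B$ and $b$ stay bounded along a convergent sequence. By Lemma 1, it remains to check Assumption 2 for centered laws. Type I is trivial.

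For $\mathrm{Sym}_0$, average an optimal coupling with its image under $(x,y)\mapsto(-x,-y)$. The result is a symmetric optimal coupling, and its midpoint is symmetric.

A coupling is $W_2$-optimal if and only if it is concentrated on the subdifferential of a lower semicontinuous convex function $\varphi$ [4, Theorem 2.1]. For a symmetric coupling, we can replace $\varphi$ by $\{\varphi(x)+\varphi(-x)\}/2$, whose subdifferential contains $(0,0)$. A symmetric optimal coupling therefore remains optimal when mixed with a point mass at $(0,0)$. This handles $\mathrm{Sym}_\alpha$, and it lets us ignore the central mass in Type IV.

Any coupling of $BZ$ and $B'Z$ lifts to a coupling $(Z,Z')$ of two copies of $Z$. It therefore suffices to show, for every $d\times d$ matrix $M$, that $E(Z^\top MZ')$ is maximized by $Z'=RZ$ for some orthogonal $R$ preserving the law of $Z$. Taking $M=B^\top B'$ then gives the midpoint $(B+B'R)Z/2\in\mathcal A(Z)$.

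* For spherical $Z$, choose $R$ with $MR$ positive semidefinite. The Cauchy–Schwarz inequality gives $E(Z^\top MZ')\le\operatorname{tr}(MR)$, with equality at $Z'=RZ$.
* For the simplex, Birkhoff's theorem gives an optimal permutation of the vertices. Every such permutation is induced by an orthogonal map.
* For the cross-polytope with vertices $\pm e_i$, the absolute values of the entries of $d\,E(ZZ'^\top)$ are bounded by those of a doubly stochastic matrix. Hence $E(Z^\top MZ')\le d^{-1}\max_\sigma\sum_i|M_{i\sigma(i)}|$, and a signed permutation attains this bound.

For the polygon, let $Z$ be uniform on the $N$th roots of unity in $\mathbb C$, with $N\ge3$. The objective is a real linear function of $(a,b)=(E\bar ZZ',EZZ')$. The symmetries of the polygon give the points $(\omega,0)$ and $(0,\omega)$ with $\omega^N=1$. Their convex hull is described by the inequalities
$$\operatorname{Re}(\bar\xi a+\bar\zeta b)\le\cos(\pi/N),\tag{1}$$
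where $\xi$ and $\zeta$ range over the outer unit normals of the polygon. We show that every coupling satisfies (1).

Choose unit complex numbers $e,f$ with $f\bar e=\xi$ and $fe=\zeta$. The left side of (1) equals $2E\{\operatorname{Re}(\bar eZ)\operatorname{Re}(\bar fZ')\}$, which is largest when the two projections are comonotone. The order of the vertices along a direction changes only when that direction crosses a mirror line of the polygon. The symmetry group is transitive on the sectors between mirror lines, so some symmetry makes the two projections comonotone. That symmetry satisfies (1), and hence so does every coupling. ∎

## S2 Proof of Theorem 2

By Lemma 1 and Theorem 1, we need only exclude the possibility that the closure is $\mathcal A(Z)$, where $Z\in\mathbb R^p$ is spherical with density $\pi$ and identity covariance. In that case, standardizing a member with a density shows that $Z\in\mathcal C$.

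Let $D_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ and $\delta>0$. The class contains a $W_q$-midpoint of $Z$ and $\delta D_\varepsilon Z$. Letting $\varepsilon\to0$ along a subsequence gives a $W_q$-optimal coupling $(Z,\delta U_\delta e_1)$, where $U_\delta$ is distributed as $Z_1$, whose midpoint is in $\mathcal A(Z)$. Thus
$$Z+\delta U_\delta e_1\overset d=\Sigma_\delta^{1/2}Z,\tag{2}$$
where $\Sigma_\delta$ is the covariance of the left side. Along a sequence $\delta\to0$, the pair $(Z,U_\delta)$ converges in law to some $(Z,U)$. The marginals are fixed, which gives the uniform integrability needed below.

Put $\psi(z)=\|z\|^{q-2}z_1$. Taylor's theorem and Hölder's inequality give, uniformly over couplings $(Z,U')$ with these marginals,
$$E\|Z-\delta U'e_1\|^q=E\|Z\|^q-q\delta\,E\{\psi(Z)U'\}+O(\delta^{\min(q,2)}).$$
Hence $(Z,U)$ maximizes $E\{\psi(Z)U\}$. Since $\psi(Z)$ has no atoms, $U=g(\psi(Z))$ for a nondecreasing $g$.

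By symmetry, $E(UZ_j)=0$ for $j\ge2$. Therefore $\Sigma_\delta^{1/2}=I+\delta c\,e_1e_1^\top+o(\delta)$, where $c=E(UZ_1)$. Apply a smooth compactly supported function $\phi$ to both sides of (2), take expectations, and compare the terms of order $\delta$. This gives
$$E\{(U-cZ_1)\,\partial_1\phi(Z)\}=0.$$
The integrable function $\{g(\psi(z))-cz_1\}\pi(z)$ thus does not depend on $z_1$, so it vanishes almost everywhere. Hence $g(\psi(Z))=cZ_1$ almost surely, and $c\ne0$ because $U$ is not zero.

Since $q\ne2$, the derivative $\partial_2\psi=(q-2)\|z\|^{q-4}z_1z_2$ is nonzero almost everywhere. The pair $(\psi(Z),Z_1)$ therefore has a density on $\mathbb R^2$ and cannot be concentrated on a graph. This is a contradiction. ∎

## S3 Technical Lemmas

The first two lemmas reduce the problem to sortable spaces.

**Lemma 1.** *Let $\mathcal C$ satisfy Assumption 1.*

*(a) Its closure is invariant under $x\mapsto Bx+b$ whenever $\det B\ge0$.*

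*(b) If $q>1$, $\mathcal C\subset\mathcal P_{\max(q,2)}$, and any two members have a $W_q$-midpoint in $\mathcal C$, then Assumption 3 holds.*

*(c) If $\mathcal C$ satisfies Assumption 3, so does its closure.*

*Proof.* (a) A triangular matrix with distinct positive diagonal entries has the form
$$TDT^{-1}=(TT^\top)(T^{-\top}DT^{-1}),$$
with $D$ positive diagonal. It is thus a product of two positive definite matrices. Taking limits gives all triangular matrices with positive diagonal. These generate the matrices with positive determinant, whose closure contains the singular matrices.

(b) Given two members, apply $D_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, take a midpoint in $\mathcal C$, and apply $D_\varepsilon^{-1}$. We obtain a coupling that minimizes $E\|D_\varepsilon(X-Y)\|^q$ and has $(X+Y)/2\in\mathcal C$. The marginals are fixed, so a subsequence converges in $W_2$ as $\varepsilon\to0$. The cost decreases to $|x_1-y_1|^q$, so the limit minimizes $E|X_1-Y_1|^q$. Its first coordinates are therefore comonotone.

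(c) Couplings whose marginals converge in $W_2$ have a subsequence that converges in $W_2$. Comonotonicity is preserved in the limit. ∎

**Lemma 2.** *Let $\mathcal C$ be closed and satisfy Assumptions 1 and 3. Let $K$ be the set of quantile functions of $\ell^\top(X-EX)$ for $X\in\mathcal C$ and $\ell\in\mathbb R^p$, and let $V$ be its closed linear span.*

*(a) Suppose that $v_1\in K$ and that $v_2,\dots,v_p$ lie in the closed span of those elements of $K$ that are functions of $v_1$. Then $(v_1,\dots,v_p)\in\mathcal C$.*

*(b) The space $V$ is sortable, and $K$ is its cone of nondecreasing elements.*

*Proof.* Since $p\ge2$, every matrix $w\ell^\top$ is singular. By Lemma 1(a), $wg\in\mathcal C$ for all $g\in K$ and $w\in\mathbb R^p$. In particular, a nondecreasing $g\in H$ is in $K$ if and only if $e_1g\in\mathcal C$. Thus $K$ is closed, and Assumption 3 makes it a convex cone.

(a) Let $g=\phi(v_1)\in K$, and let $X\in\mathcal C$ have $X_1$ distributed as $v_1$. Apply Assumption 3 to $X$ and $wg$, where $w_1>0$. In the resulting coupling $(X,wU)$, the pair $(X_1,U)$ is comonotone, so $U=\phi(X_1)$ almost surely. Therefore
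$$X+w\phi(X_1)\in\mathcal C.$$
By closedness, this also holds when $w_1=0$. Start from $X=e_1v_1$, apply this step repeatedly with $w$ a real multiple of one of $e_2,\dots,e_p$, and take limits.

(b) Let $(g_j)$ be dense in $K$, and put $Q=\sum_j2^{-j}g_j/(1+\|g_j\|)\in K$. All summands are nondecreasing, so $Q(u)=Q(u')$ implies $g_j(u)=g_j(u')$. Hence each $g_j$ is a function of $Q$. By (a), $(Q,v,0,\dots,0)\in\mathcal C$ for every $v\in V$, and so $v^*\in K$. ∎

From now on, $V\ne\{0\}$ is any sortable space and $P$ is the orthogonal projection of $H$ onto $V$. For $h\in H$, put $F_h(t)=\int_t^1h$. These primitives are exactly the absolutely continuous functions that vanish at $0$ and $1$ and have a square integrable derivative. They are closed under taking positive parts, and $F_{h^\sharp}(t)=F_h(1-t)$.

For nondecreasing $g\in H$, integration by parts gives
$$\langle h,g\rangle=\int_{(0,1)}F_h\,dg.\tag{3}$$
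The boundary terms vanish because $F_h(t)=o(t^{1/2})$ and $g(t)=O(t^{-1/2})$ at $0$, and likewise at $1$. Applying the identity to $|F_h|$ shows that the integral converges absolutely. Supports of measures are taken in $(0,1)$.

The next lemma gives the primitives of a sortable space a lattice structure.

**Lemma 3.** *The projection $P$ commutes with $\sharp$ and maps nondecreasing functions into $K$. There is an odd $Q\in K$ such that every element of $V$ is constant on each component, or "gap", of the complement of $S=\operatorname{supp}dQ$.*

*Put $G=F_Q$. Partition $S$ into "cells" by putting $s$ and $t$ in the same cell if $F_v(s)/G(s)=F_v(t)/G(t)$ for all $v\in V$. Then the following hold.*

*(a) For each $t\in S$ there is a nonzero $f_t\in K$, with $df_t$ supported in the cell of $t$, such that*
$$F_{Ph}(t)=\int F_h\,df_t\qquad(h\in H).\tag{4}$$

*(b) If there are at least $M$ cells, there are nonzero $v_1,\dots,v_M\in V$ such that at most one $F_{v_i}$ is nonzero at each point of $S$. If either $\dim V$ or the number of cells is finite, they are equal.*

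*Proof.* Let $g\in H$ be nondecreasing. Then $(Pg)^*\in V$ and $\|g-(Pg)^*\|\le\|g-Pg\|$. Uniqueness of the nearest point gives $Pg=(Pg)^*\in K$. Nondecreasing functions span a dense subspace of $H$, so $K$ spans a dense subspace of $V$. For $g\in K$ we have $g^\sharp=(-g)^*\in K$. Thus $V$ is invariant under $\sharp$, and $P$ commutes with $\sharp$.

Take a convergent positive combination of a dense sequence in $K$, and add its image under $\sharp$. This gives $Q$. The function $G$ is concave, symmetric about $1/2$ and positive on $(0,1)$. If $h\in H$ is constant on gaps, then $F_h$ is affine on gaps, so $h$ is determined by the restriction of $F_h$ to $S$.

Put $f_t=P\{1_{(t,1)}-(1-t)\}\in K$. Then $F_{Ph}(t)=\langle h,f_t\rangle$, and (4) follows from (3). Also $\langle Q,f_t\rangle=G(t)>0$, so $f_t\ne0$.

Given $v\in V$, define $h\in H$ by $F_h=\max(F_v,0)$. The measure $df_t$ is nonnegative, so (4) gives $F_{Ph}\ge\max(F_{Pv},0)=F_h$ on $S$. On the other hand,
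$$\int(F_{Ph}-F_h)\,dQ=\langle Ph-h,Q\rangle=0.$$
By continuity, $F_{Ph}=F_h$ on $S$. Hence
$$\mathcal L=\{(F_v/G)|_S:v\in V\}$$
is a vector space of continuous functions that contains the constants and is closed under positive parts. It is isomorphic to $V$.

If $s$ and $t$ are in different cells, choose $\rho\in\mathcal L$ that separates them, and choose $v\in V$ with $F_v/G=|\rho-\rho(t)|$ on $S$. Then $\int F_v\,df_t=F_v(t)=0$. The integrand is nonnegative on $S$, which carries $df_t$, and it is positive near $s$. Thus $s\notin\operatorname{supp}df_t$, which proves (a).

Given points in $M$ different cells, some $\rho\in\mathcal L$ takes distinct values at them. Compose $\rho$ with $M$ tent functions that have disjoint supports around these values. Each composition is a linear combination of functions $(\rho-\lambda)_+$, so it lies in $\mathcal L$. This gives $v_1,\dots,v_M$, and so $\dim V\ge M$. The reverse bound on the dimension holds because elements of $\mathcal L$ are constant on cells. ∎

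We now identify the infinite-dimensional sortable spaces.

**Lemma 4.** *If $\dim V=\infty$, then $V=H$ or $V=V_\alpha$ for some $\alpha\in[0,1)$.*

*Proof.* Since $Q$ is odd and nondecreasing, there is $c\in(0,1/2]$ such that $Q<0$ on $(0,c)$ and $Q=0$ on $(c,1-c)$. Thus $G$ is strictly increasing on $(0,c]$, and the symmetric set $S$ does not meet $(c,1-c)$.

*Step 1: the cell of $t$ is contained in $\{t,1-t\}$.* Take $v_1,\dots,v_M$ from Lemma 3(b). The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence at most one $v_i$ is nonzero at almost every point of $S$. On a gap, $v_i$ can be nonzero only if $F_{v_i}$ is nonzero at an endpoint, so at most two are nonzero there.

Some $v=v_i$ is therefore supported on a set of measure at most $2/M$. Then $v^*\in V$, and $F_{v^*}$ is a positive constant on $[2/M,1-2/M]$. Since $M$ is arbitrary, two points $s,t$ of a cell satisfy $G(s)=G(t)$. Hence $s\in\{t,1-t\}$.

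Taking $h=Q$ in (4) now shows that $df_t$ has mass one. Thus, for some function $\eta$,
$$F_{Ph}(t)=\eta(t)F_h(t)+\{1-\eta(t)\}F_h(1-t)\qquad(t\in S,\ h\in H).\tag{5}$$
In particular, every odd function that is constant on gaps belongs to $V$.

*Step 2: $S=(0,c]\cup[1-c,1)$.* Suppose that $(a,b)\subset(0,c)$ is a gap. The set $S\cap(0,c]$ is infinite, so it has points $s<t$ with $t-s<b-a$. Either $s\ge b$ or $t\le a$. Put $B=(0,a)\cup(s,t)$ in the first case and $B=(0,b)\setminus(s,t)$ in the second. In both cases, the Lebesgue measure $|B|$ lies in $(a,b)$.

The function $1_{1-B}-1_B$ is odd and constant on gaps, so it lies in $V$. Its rearrangement also lies in $V$ but jumps at $|B|$, which is inside a gap. This is a contradiction.

*Step 3: the even functions.* For even $h$, equation (5) reads $F_{Ph}=\lambda F_h$ on $(0,c)$, where $\lambda=2\eta-1$. Choose an even $h$ with $F_h>0$ on $(0,1/2)$. This shows that $\lambda$ is continuous on $(0,c)$. Since $Ph$ is even and $P^2=P$, it also shows that $\lambda^2=\lambda$. Hence $\lambda\equiv0$ or $\lambda\equiv1$.

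If $\lambda\equiv0$, then $P$ annihilates the even functions and $V=V_{1-2c}$. If $\lambda\equiv1$, then $V$ contains every element of $H$ that is constant on $(c,1-c)$. If also $c<1/2$, choose $B\subset S$ with $c<|B|<1-c$. The function $|B|-1_B$ lies in $V$, and its rearrangement jumps inside the central gap. This is impossible, so $c=1/2$ and $V=H$. ∎

The last lemma identifies the finite-dimensional sortable spaces.

**Lemma 5.** *Let $2\le d=\dim V<\infty$.*

*(a) The cone $K$ is the nonnegative span of a basis $f_1,\dots,f_d$ of $V$.*

*(b) Let $\Gamma$ be the group of linear maps $\gamma$ of $V$ such that $\gamma v$ and $v$ have the same distribution for all $v$. Then $\Gamma$ is finite, and the cones $\gamma K$ cover $V$.*

*(c) Define $Z(u)\in V\cong\mathbb R^d$ by $\langle v,Z(u)\rangle=v(u)$. Then $Z$ has one of the laws described in Type IV.*

*Proof.* (a) There are $d$ cells $S_1,\dots,S_d$, each closed in $(0,1)$. Choose one function $f_t$ for each cell, and call these $f_1,\dots,f_d$. The measures $df_i$ are nonzero and have disjoint supports. Hence the $f_i$ form a basis, and $\sum_ic_if_i$ is nondecreasing exactly when all $c_i\ge0$. Expanding $Q$ in this basis shows that $\operatorname{supp}df_i=S_i$.

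(b) The group $\Gamma$ is a closed subgroup of the orthogonal group of $V$. Two elements of $K$ with the same distribution are equal. If $\gamma$ maps an interior point of $K$ to an interior point of $K$, it therefore fixes an open set and is the identity. Thus $\Gamma$ is discrete, and hence finite.

We show that $\Gamma$ contains the reflection in each facet of $K$. Fix $i$ and put $g=\sum_{j\ne i}f_j$. Let $\tau$ be the measure-preserving map of $(0,1)$ that reverses each maximal open interval on which $g$ is constant and fixes all other points. For $h\in K$,
$$F_{(g-\varepsilon h)^*}(t)=\max\Big\{\int\chi\,(g-\varepsilon h):\ 0\le\chi\le1,\ \int\chi=1-t\Big\}.$$
The constraint set is weakly compact. The right derivative at $\varepsilon=0$ is therefore the maximum of $-\int\chi h$ over the maximizers for $\varepsilon=0$.

If $t$ is in no open interval of constancy of $g$, the only maximizer is $1_{(t,1)}$. If $t$ is in a maximal such interval $(a,b)$, the maximizers are the feasible $\chi$ that equal $0$ on $(0,a)$ and $1$ on $(b,1)$. Among them, $-\int\chi h$ is largest at the indicator of $(a,a+b-t)\cup(b,1)$. In both cases, the derivative is $-F_{h\circ\tau}(t)$.

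The quotients $\{(g-\varepsilon h)^*-g\}/\varepsilon$ lie in $V$ and have norm at most $\|h\|$. Any limit point has primitive $-F_{h\circ\tau}$, so $h\circ\tau\in V$. Hence $v\mapsto v\circ\tau$ belongs to $\Gamma$. This map fixes $f_j$ for $j\ne i$. It moves $f_i$, because $S_i$ is disjoint from the closed set $\operatorname{supp}dg$. It is therefore the required reflection.

In any orbit of $\Gamma$, take a point nearest to a fixed interior point of $K$. That point lies in $K$, since otherwise reflection in a facet would bring it nearer. This proves (b).

(c) The law of $Z$ has mean zero and identity covariance, and it is $\Gamma$-invariant by the Cramér–Wold theorem. Let $\Omega$ be its support. Call the fixed hyperplane of a reflection in $\Gamma$ a *mirror*, and its normal line a *root direction*.

*Differences of support points are root directions.* Let $x\ne y$ be in $\Omega$. All elements of $K$ are nondecreasing in $u$, so $v\mapsto\langle v,x-y\rangle$ does not change sign on $K$. Thus $(x-y)^\perp$ misses the interior of $K$. By invariance, it misses the interior of every $\gamma K$. It is then covered by finitely many mirrors, so it is a mirror.

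Fix three noncollinear points of $\Omega$. Every other point of $\Omega$ lies on two distinct lines, each passing through one of the three points in a root direction. Hence $\Omega$ is finite.

*Plane sections.* Suppose that a two-dimensional subspace $E$ contains exactly $N\ge3$ root directions. Their reflections generate a dihedral group of order $2N$ that preserves every translate of $E$. If a translate contains at least two points of $\Omega$, it contains a noncollinear orbit of $N$ or $2N$ points of $\Omega$.

Ungar's theorem [18] states that $M$ noncollinear points in the plane determine at least $2\lfloor M/2\rfloor$ directions. The section determines at most $N$ directions. It therefore has at most $N+1$ points, with equality only if $N$ is even. Hence it is a regular $N$-gon with equal masses, possibly together with its center when $N$ is even.

Three noncollinear points determine three directions, so this proves (c) when $d=2$.

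*The case $d\ge3$.* As $u$ increases, the step function $Z(u)$ visits each point of $\Omega$ once. At each jump, exactly one $f_i$ increases. The jump is then a positive multiple of $r_i$, where $r_1,\dots,r_d$ is the basis dual to $f_1,\dots,f_d$. Label the jump $i$, and merge consecutive equal labels. This gives a word in which all $d$ letters occur.

Suppose that $i$ and $j$ are adjacent somewhere in the word. Then the span of $r_i$ and $r_j$ contains $N_{ij}\ge3$ root directions. The points of $\Omega$ in a translate of this span are visited consecutively, because the other $f_l$ are monotone. Each maximal block in the letters $i,j$ therefore traverses one plane section.

Every such block has exactly $N_{ij}-1$ letters. Indeed, no three vertices of a regular polygon are collinear. The points are ordered by the linear functional $\langle Q,\cdot\rangle$, so the center, if present, is visited between two opposite vertices. Its two jumps then merge into one letter.

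Since $N_{ij}-1\ge2$, every occurrence of $i$ is adjacent to an occurrence of $j$. Consider the graph that joins letters adjacent somewhere in the word. It is connected, every letter has degree at most two, and the first letter has degree one. It is therefore a path, which we number $1,\dots,d$ starting from the first letter.

Each occurrence of an interior letter is flanked by both its neighbors, so the word can turn or end only at $1$ or $d$. It begins with $1,2,3$. Hence $N_{12}=3$, and the block $2,1,2$ cannot occur. The word is therefore
$$1,2,\dots,d\qquad\text{or}\qquad1,2,\dots,d,\dots,2,1.$$

In the first case, all these sections are triangles, so $\Omega$ has $d+1$ points of equal mass. Mean zero and identity covariance make them the vertices of a regular simplex.

In the second case, all these sections are triangles except the one for the block $d-1,d,d-1$. That section is a square, possibly with its center. Thus there are $2d$ points of equal mass and possibly one further point, which is visited in the middle. Each cell $S_i$ is then symmetric about $1/2$. The function $f_i^\sharp\in K$ has derivative supported in $S_i$ and has the same norm as $f_i$, so $f_i^\sharp=f_i$. Hence $Z(1-u)=-Z(u)$ almost everywhere. The middle point is the origin, and the others form $d$ opposite pairs. Identity covariance makes them the vertices of a regular cross-polytope. ∎
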